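\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,enumitem}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tuple}[1]{\langle{#1}\rangle}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELPP}{\ensuremath{\mathcal{EL}^{++}}}
\newcommand{\Exp}{\textsc{ExpTime}}
\newcommand{\TExp}{\textsc{2ExpTime}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\BC}{\mathsf{BC}}
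\newcommand{\St}{\mathsf{St}}
\newcommand{\n}[1]{\mathsf{#1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}

\title{Inseparability of Probabilistic EL++ Knowledge Bases Is 2ExpTime-Complete without Role Inclusions and Undecidable with Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description logic EL++ with linear constraints on the probabilities of axioms has an NP-complete satisfiability problem. We ask when one such knowledge base can replace another. That is, when do the two give the same probability bounds in every context, a context being any further knowledge base that shares only a given signature with them? We show that this problem is 2ExpTime-complete when knowledge bases and contexts may use nominals and $\bot$, but no role inclusions. Hardness holds already for comparing the empty knowledge base with an EL knowledge base that only assigns the probabilities $0$ and $1/2$. If the two knowledge bases only assign $0$ and $1$, the problem is in ExpTime. The upper bound combines a convexity argument with a proof that all the interaction between a TBox and a context of arbitrary size can be compressed into quadratically many steps. Role inclusions make the problem undecidable, even if they are allowed in contexts alone.
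\end{abstract}

\section{Introduction}
\label{sec:intro}

Reasoning in the logic \ELPP\ takes polynomial time~\citep{BBL05}. \citet{Fin19} showed that probabilities can be added to it at a moderate price: if linear constraints are placed on the probabilities of whole axioms, satisfiability is NP-complete. He also gave an algorithm for the extension problem, which asks for the least and greatest probability of a further axiom.

A knowledge base is often used together with others, which see only part of its vocabulary. In this work we ask whether one can decide that a revision of a probabilistic knowledge base is invisible to all such users. The following example shows that hidden symbols can have visible effects.

\begin{example}\label{ex:lab}
A laboratory takes an infected sample from every malaria patient. With probability at least $0.9$, every patient with a positive sample must be notified to the authorities. Its knowledge base $\K_{\rm lab}$ is
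\[
\n{Malaria}\sub\exists\n{sample}.\n{Infected},\qquad
P(\exists\n{sample}.\n{Positive}\sub\n{Notifiable})\geq 0.9 .
\]
Hospitals use the four concept names, but not the role $\n{sample}$. Taken alone, $\K_{\rm lab}$ restricts the probability of no single axiom in their vocabulary. Yet a hospital that states $P(\n{Infected}\sub\n{Positive})=0.8$ and imports $\K_{\rm lab}$ obtains $P(\n{Malaria}\sub\n{Notifiable})\geq 0.7$.
\end{example}

For classical ontologies such questions are studied under the names of safety~\citep{CHKS08}, robustness under replacement~\citep{KLWW09} and inseparability; see the survey of \citet{BKL16}. Deciding whether two \EL\ TBoxes entail the same axioms over a signature is \Exp-complete, while comparing their models is undecidable~\citep{LW10}. Quantification over contexts is known to be dangerous, since safety of $\mathcal{ALC}$ ontologies is undecidable for contexts with nominals~\citep{CHKS08}. Technically closest to us is the work of \citet{GL26}, who decide whether some $\EL_\bot$ ontology is consistent with certain ABoxes and inconsistent with others. We have to solve a problem of that kind for TBoxes with nominals and hidden symbols in place of ABoxes. We know of no earlier work on replacement for probabilities over axioms.

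We prove that, without role inclusions, the replacement problem for probabilistic \ELPP\ is decidable and \TExp-complete (Theorems~\ref{th:upper} and~\ref{th:complete}). The second exponential is caused by uncertainty: it disappears if the only probabilities assigned are $0$ and $1$, and it is present if they are $0$ and $1/2$. With role inclusions, either in the knowledge bases or in the contexts, the problem is undecidable (Theorem~\ref{th:undec}).

Section~\ref{sec:prelim} recalls the logic. Section~\ref{sec:replace} defines the problems and reduces them, by linear algebra, to a separation problem for TBoxes. Section~\ref{sec:alg} solves that problem and gives the algorithm. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

We use \ELPP\ without concrete domains. \emph{Basic concepts} are $\top$, $\bot$, concept names $A$ and nominals $\{a\}$. \emph{Concepts} are built from them by $C\sqcap D$ and $\exists r.C$, with the usual semantics in an interpretation $\I$ with non-empty domain $\Delta^\I$. Distinct individual names may denote the same element. An \emph{axiom} has the form $C\sub D$, and a \emph{role inclusion} (RI) the form $r_1\circ\dots\circ r_k\sub r$. A \emph{TBox} is a finite set of axioms; a \emph{CBox} may also contain RIs. The fragment \EL\ has no $\bot$, nominals or RIs. A \emph{signature} $\Sigma$ is a finite set of concept, role and individual names.

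For a TBox $\T$, the set $\BC_\T$ consists of $\top$, $\bot$ and the basic concepts occurring in $\T$. We call $\T$ \emph{normal} if its axioms have the forms
\[
B_1\sub B,\qquad B_1\sqcap B_2\sub B,\qquad B_1\sub\exists r.B_2,\qquad \exists r.B_1\sub B,
\]
with $B,B_1,B_2$ basic. Using fresh concept names, every TBox can be normalized in polynomial time without changing the restrictions of its models to the old symbols. Consistency and entailment of axioms are decidable in polynomial time~\citep{BBL05}.

Following \citet{Fin19}, a \emph{PBox} is a finite set of constraints
\[
b_1P(\alpha_1)+\dots+b_\ell P(\alpha_\ell)\bowtie q,
\]
where the $\alpha_i$ are axioms, $b_i$ and $q$ are rational, and ${\bowtie}\in\{\leq,=,\geq\}$. A \emph{probabilistic knowledge base} (KB) is a pair $\K=\tuple{\mathcal{C},\mathcal{P}}$ of a CBox and a PBox. A \emph{model} of $\K$ is a finite list of models of $\mathcal{C}$, called \emph{worlds}, with positive probabilities adding up to $1$, such that $\mathcal{P}$ holds when $P(\alpha)$ is read as the total probability of the worlds satisfying $\alpha$. A KB is \emph{satisfiable} if it has a model. Unions of KBs are taken componentwise.

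Our algorithm relies on two further published results.
\begin{itemize}
\item Satisfiability in the hybrid $\mu$-calculus, that is, the modal $\mu$-calculus with nominals, converse programs and a universal program, is in \Exp~\citep{SV01}.
\item A prenex sentence over the reals with two quantifier blocks, whose atoms are linear inequalities with rational coefficients, can be decided in time $2^{N^{O(1)}}$, where $N$ is its length~\citep{Ren92}.
\end{itemize}

\section{Replacing a Probabilistic Knowledge Base}
\label{sec:replace}

\subsection{Why Not Compare Consequences?}

One might call two KBs interchangeable over $\Sigma$ when the extension problem has the same answers for every $\Sigma$-axiom. Example~\ref{ex:lab} rules this out. An axiom over its four concept names that can be false remains false if we add an element that is only $\n{Infected}$ and make it everybody's only sample. An axiom that can be true holds in a one-element interpretation where all names are empty or all are full. These interpretations satisfy both axioms of $\K_{\rm lab}$, so $\K_{\rm lab}$ would be interchangeable with the empty KB. This is a probabilistic form of the familiar failure of robustness under replacement~\citep{KLWW09}.

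It is not enough either to compare all the linear constraints over $\Sigma$ that the KBs entail, because these can miss correlations.

\begin{example}
Let $\Sigma=\{A,B\}$. Let $\K$ assign probability $1/2$ to $A\sub B$ and to $B\sub A$, and probability $0$ to $\top\sub A$, $\top\sub B$ and $A\sqcap B\sub\bot$. This fixes the probability of every $\Sigma$-axiom. Let $\K'$ add
\[
P(\exists r.A\sqcap\exists s.B\sub\exists r.B\sqcap\exists s.A)=0 .
\]
Then $\K'$ has a model with one world where $A$ is strictly inside $B$ and one where the reverse holds. So $\K$ and $\K'$ entail the same $\Sigma$-constraints. But $\K'$ excludes worlds in which $A$ and $B$ coincide. Hence the KB consisting of $H\sqcap A\sub B$, $H\sqcap B\sub A$ and $P(\top\sub H)=1/2$ is satisfiable with $\K$ and not with $\K'$.
\end{example}

We therefore quantify over all KBs that a user could add, and allow them symbols of their own.

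\subsection{Entailment, Inseparability and Safety Problems}

\emph{Until Section~\ref{sec:ri}, KBs and contexts contain no role inclusions unless we say otherwise.} They may contain nominals and $\bot$.

\begin{definition}
A \emph{$\Sigma$-context} for $\K_1,\K_2$ is a KB that shares no symbol outside $\Sigma$ with $\K_1$ or $\K_2$. We say that $\K_1$ \emph{$\Sigma$-entails} $\K_2$ if, for every $\Sigma$-context $\K$, satisfiability of $\K_1\cup\K$ implies satisfiability of $\K_2\cup\K$. Two KBs are \emph{$\Sigma$-inseparable} if each $\Sigma$-entails the other. A KB is \emph{$\Sigma$-safe} if it is $\Sigma$-inseparable from the empty KB.
\end{definition}

In the corresponding decision problems $\Sigma$ is part of the input. The definition captures the extension problem as well. Indeed, the values of $P(\alpha)$ in the models of a satisfiable KB form a closed interval with rational endpoints, and a constraint $P(\alpha)=q$ can be added to the context. So two KBs are $\Sigma$-inseparable exactly when, in every context, they are equisatisfiable and give the same bounds to every axiom that a context may use.

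\subsection{A Linear Algebraic View of Entailment}

Let $C_1\sub D_1,\dots,C_\ell\sub D_\ell$ be the axioms mentioned in the PBox of $\K=\tuple{\mathcal{C},\mathcal{P}}$. The \emph{column} of an interpretation is the vector in $\{0,1\}^\ell$ of their truth values. For $u\in\{0,1\}^\ell$ and fresh individual names $a_i$, define the TBox
\[
\K[u]=\mathcal{C}\cup\{C_i\sub D_i\mid u_i=1\}\cup
\{\,\{a_i\}\sub C_i,\ \{a_i\}\sqcap D_i\sub\bot\mid u_i=0\,\}.
\]
If we disregard the names $a_i$, the models of $\K[u]$ are the models of $\mathcal{C}$ with column $u$.

\begin{definition}
A \emph{$\Sigma$-separator} of a TBox $\T_0$ from TBoxes $\T_1,\dots,\T_n$, $n\geq0$, is a TBox $\Sep$ that shares no symbol outside $\Sigma$ with any of them, such that $\T_0\cup\Sep$ is consistent and $\T_i\cup\Sep$ is inconsistent for $1\leq i\leq n$.
\end{definition}

The symbols of a separator outside $\Sigma$ can be renamed, so we always take them to be fresh.

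Suppose that the PBoxes of $\K_1$ and $\K_2$ mention $\ell$ and $m$ axioms, respectively. A \emph{scenario} is a pair $(u,V)$ with $u\in\{0,1\}^\ell$ and $V\subseteq\{0,1\}^m$ such that there is a $\Sigma$-separator of $\K_1[u]$ from the TBoxes $\K_2[v]$, $v\notin V$. Thus a context can permit column $u$ for $\K_1$ while confining $\K_2$ to the columns in $V$. With scenarios $(u_1,V_1),\dots,(u_n,V_n)$ we associate a system in unknowns $\pi_j$ and, for given $\pi$, a system in unknowns $\rho_{jv}$, $v\in V_j$:
\begin{align}
&\pi\geq0, &&\textstyle\sum_j\pi_j=1, &&\textstyle\sum_j\pi_j\,u_j\text{ satisfies the PBox of }\K_1;\label{eq:pi}\\
&\rho\geq0, &&\textstyle\sum_{v\in V_j}\rho_{jv}=\pi_j\text{ for all }j, &&\textstyle\sum_{j,v}\rho_{jv}\,v\text{ satisfies the PBox of }\K_2.\label{eq:rho}
\end{align}

\begin{lemma}\label{lem:linear}
$\K_1$ does not $\Sigma$-entail $\K_2$ iff there are $n\leq\ell+1$ scenarios and a solution $\pi$ of~\eqref{eq:pi} for which~\eqref{eq:rho} has no solution.
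\end{lemma}

\begin{proof}
Let $\K$ be a context such that $\K_2\cup\K$ is unsatisfiable, while $\K_1\cup\K$ has a model with worlds $\I_j$ and probabilities $\pi_j$. Let $u_j$ and $z_j$ be the columns of $\I_j$ for $\K_1$ and $\K$. Let $V_j$ be the set of $v$ such that $\K_2[v]\cup\K[z_j]$ is consistent. The separator $\K[z_j]$ shows that $(u_j,V_j)$ is a scenario, and $\pi$ solves~\eqref{eq:pi}. If $\rho$ solved~\eqref{eq:rho}, we could give probability $\rho_{jv}$ to a model of $\K_2[v]\cup\K[z_j]$ and obtain a model of $\K_2\cup\K$. So~\eqref{eq:rho} has no solution.

To bound $n$, consider the polytope of all $\pi'\geq0$ with $\sum_j\pi'_j=1$ and $\sum_j\pi'_ju_j=\sum_j\pi_ju_j$. All its points solve~\eqref{eq:pi}. The points for which~\eqref{eq:rho} is solvable form a convex set that misses $\pi$, so this set also misses a vertex. A vertex has at most $\ell+1$ non-zero entries, and the other scenarios can be dropped.

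Conversely, take scenarios and $\pi$ as in the statement, with separators $\Sep_j$. The suitable vectors $\pi$ form the difference of two rational polyhedra, so we may assume that $\pi$ is rational. With fresh concept names $H_j$, let $\K$ consist of
\[
H_j\sqcap C\sub D\ \ (C\sub D\in\Sep_j),\qquad H_j\sqcap H_k\sub\bot\ \ (j\neq k),\qquad P(\top\sub H_j)=\pi_j .
\]
For each $j$, take a model of $\K_1[u_j]\cup\Sep_j$, make $H_j$ full and the other $H_k$ empty, and give it probability $\pi_j$. This satisfies $\K_1\cup\K$. In a model of $\K_2\cup\K$, the events $\top\sub H_j$ would partition the worlds. A world in the $j$th event satisfies $\Sep_j$, so its column for $\K_2$ lies in $V_j$. Letting $\rho_{jv}$ be the probability of the worlds in that event with column $v$ would solve~\eqref{eq:rho}. Hence $\K_2\cup\K$ is unsatisfiable.
\end{proof}

\begin{example}
Let $\K_1$ be empty and $\K_2=\K_{\rm lab}$, so $\ell=0$ and $m=1$. The consistent TBox
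\[
\n{Infected}\sub\n{Positive},\qquad \{c\}\sub\n{Malaria},\qquad \{c\}\sqcap\n{Notifiable}\sub\bot
\]
contradicts $\K_{\rm lab}[1]$. This gives a scenario with $V=\{0\}$, for which~\eqref{eq:rho} demands $0\geq0.9$. So $\K_{\rm lab}$ is not safe.
\end{example}

\section{Algorithm for the Entailment Problem}
\label{sec:alg}

It remains to recognize scenarios. The difficulty is that the definition bounds neither the size nor the vocabulary of a separator. We shall replace the separator by a model of $\T_0$, which answers a small number of questions about each $\T_i$.

\subsection{Set Models}

The following construction is a variant of the power set structure of \citet{FV98}. It plays the part of the products used by \citet{GL26}.

Let $\X$ be a non-empty family of non-empty subsets of $\Delta^\I$ that contains $\{a^\I\}$ for every individual name $a$ under consideration. The \emph{set model} $\I_\X$ has domain $\X$ and interprets $a$ as $\{a^\I\}$. A set $X$ belongs to $A$ iff $X\subseteq A^\I$. A pair $(X,Y)$ belongs to $r$ iff every element of $X$ has an $r$-successor in $Y$. The set model is \emph{full} if $\X$ consists of all non-empty subsets.

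\begin{lemma}\label{lem:set}
Let $X\in\X$. If $X\in C^{\I_\X}$, then $X\subseteq C^\I$. The converse holds if $\X$ \emph{covers} $C$, that is, contains every non-empty $D^\I$ with $D$ a subconcept of $C$. Hence $\I\models C\sub D$ implies $\I_\X\models C\sub D$ whenever $\X$ covers $D$.
\end{lemma}

\begin{proof}
Both directions go by induction on $C$, and only the converse for $C=\exists r.D$ needs comment. If $X\subseteq C^\I$, then $Y=D^\I$ is non-empty. So $Y\in\X$, the pair $(X,Y)$ belongs to $r$, and $Y\in D^{\I_\X}$ by induction.
\end{proof}

\subsection{Refutations over an Interpretation}

Fix $\Sigma$ and an infinite supply of fresh \emph{auxiliary} individual names. A symbol is \emph{visible} if it is in $\Sigma$ or is auxiliary. A concept is visible if all its symbols are; in particular, $\top$ and $\bot$ are visible.

Let $\T$ be normal and let $\I$ interpret the visible symbols. For $B,B'\in\BC_\T$ write $B\leq B'$ if $\T\models B\sub B'$. We define two maps from $\BC_\T$ to subsets of $\Delta^\I$. The \emph{lower approximation} $L$ is the least map such that
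\begin{enumerate}[label=(L\arabic*),leftmargin=4em,itemsep=0pt]
\item $B^\I\subseteq L(B)$ if $B$ is visible;
\item $L(B)\subseteq L(B')$ if $B\leq B'$;
\item $L(B_1)\cap L(B_2)\subseteq L(B)$ if $B_1\sqcap B_2\sub B\in\T$;
\item if $\exists r.B_1\sub B\in\T$ and $r\in\Sigma$, every element with an $r$-successor in $L(B_1)$ is in $L(B)$.
\end{enumerate}
The \emph{upper approximation} $U$ is the greatest map such that
\begin{enumerate}[label=(U\arabic*),leftmargin=4em,itemsep=0pt]
\item $U(B)\subseteq B^\I$ if $B$ is visible;
\item $U(B)\subseteq U(B')$ if $B\leq B'$;
\item if $B_1\sub\exists r.B_2\in\T$ and $r\in\Sigma$, every element of $U(B_1)$ has an $r$-successor in $U(B_2)$.
\end{enumerate}
Informally, the elements of $L(B)$ must belong to $B$, and those of $U(B)$ pass the visible tests for belonging to $B$. Adding axioms to $\T$ can only shrink the sets $U(B)$.

\begin{definition}
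A \emph{step over $\I$} adds one axiom to $\T$, in one of two ways. Here $B\in\BC_\T$.
\begin{itemize}[itemsep=0pt]
\item A \emph{lower step} adds $\{g\}\sub B$, where $g$ is visible and $g^\I\in L(B)$.
\item An \emph{upper step} adds $B\sub E$, where $E$ is a visible concept of the form $\bot$, $A$, $\{g\}$ or $\exists r.\{g\}$, and $U(B)\subseteq E^\I$.
\end{itemize}
The result is again normal. A \emph{refutation of $\T$ over $\I$} is a sequence of steps that leads from $\T$ to an inconsistent TBox, where $\leq$, $L$ and $U$ are recomputed after each step.
\end{definition}

\begin{example}
Let $\T=\K_{\rm lab}[1]$. Let $\I$ have an element $g^\I$ that is only in $\n{Malaria}$, and one more element that is only in $\n{Infected}$ and $\n{Positive}$. An upper step adds $\n{Infected}\sub\n{Positive}$, and a lower step adds $\{g\}\sub\n{Malaria}$. Now $\{g\}\leq\n{Notifiable}$, so $U(\{g\})=\emptyset$. The upper step $\{g\}\sub\bot$ completes a refutation.
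\end{example}

\begin{lemma}\label{lem:sound}
If $\I\models\T_0$ and each of the normal TBoxes $\T_1,\dots,\T_n$ has a refutation over $\I$, then there is a $\Sigma$-separator of $\T_0$ from $\T_1,\dots,\T_n$.
\end{lemma}

\begin{proof}
We put one visible axiom into $\Sep$ for each step. Below, $\T$ is the TBox to which the step is applied.

Consider a lower step $\{g\}\sub B$. By induction on (L1)--(L4), each element of $L(B)$ lies in $D^\I$ for some visible $D$ with $\T\models D\sub B$. Choose such a $D$ for $g^\I$ and put $\{g\}\sub D$ into $\Sep$.

Now choose a finite family $\X$ that covers $\top$, the concepts in $\T_0$, all these concepts $D$, and the concepts $E$ of all upper steps. By Lemma~\ref{lem:set}, the finite interpretation $\F=\I_\X$ satisfies $\T_0$ and the axioms chosen so far.

Consider an upper step $B\sub E$, and let $U_\F$ be the upper approximation for $\T$ over $\F$. The map $B'\mapsto\bigcup U_\F(B')$ satisfies (U1)--(U3) over $\I$. So every $X\in U_\F(B)$ has $X\subseteq U(B)\subseteq E^\I$, and Lemma~\ref{lem:set} gives $U_\F(B)\subseteq E^\F$. For all $B_1\in\BC_\T$ define visible concepts as follows. Let $C^0_{B_1}=\top$, and let $C^{k+1}_{B_1}$ be the conjunction of
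\[
B_1\text{ (if it is visible)},\qquad C^k_{B_2}\text{ for }B_1\leq B_2,\qquad
\exists r.C^k_{B_2}\text{ for }B_1\sub\exists r.B_2\in\T,\ r\in\Sigma .
\]
By induction, $\T\models B_1\sub C^k_{B_1}$. The extensions of these concepts in $\F$ are the descending approximations of the greatest fixed point $U_\F$. As $\F$ is finite, $(C^k_B)^\F=U_\F(B)$ for some $k$. Put $C^k_B\sub E$ into $\Sep$; it holds in $\F$.

Thus $\F\models\T_0\cup\Sep$. By induction along each refutation, $\T_i\cup\Sep$ entails every added axiom, and so it is inconsistent.
\end{proof}

The converse is the main step. Note that its bound does not depend on $\Sep$.

\begin{lemma}\label{lem:short}
Let $\T$ be normal and $b=|\BC_\T|$. Let $\Sep$ be a TBox that shares no symbol outside $\Sigma$ with $\T$, and let $\I$ be the full set model of a model of $\Sep$. If $\T\cup\Sep$ is inconsistent then, for a suitable interpretation of auxiliary names in $\I$, there is a refutation of $\T$ over $\I$ with at most $2(b+1)^2$ steps.
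\end{lemma}

\begin{proof}
Throughout, $B,B',B_0,B_1,\dots$ range over the original set $\BC_\T$, whereas $\leq$, $L$ and $U$ refer to the TBox $\T'\supseteq\T$ built so far. Call $B$ \emph{active} if it is non-empty in all models of $\T'$, and \emph{pinned} if $B\leq\{g\}$ for a visible $g$ occurring in $\T'$. If $B$ is active and $B\leq\{a\}$, then also $\{a\}\leq B$.

The \emph{score} of $\T'$ is the number of pairs $B\leq B'$, plus the number of active concepts, plus the number of pinned concepts. It is at most $b^2+2b$. A \emph{round} consists of one or two steps that increase the score or make the TBox inconsistent. It may give a new auxiliary name to any element of $\I$. We perform rounds while the TBox is consistent and a round is possible, which takes at most $2(b+1)^2$ steps. Suppose that the final $\T'$ is consistent. We shall build a model of $\T\cup\Sep$, a contradiction.

\smallskip\noindent\emph{Saturation.} Since no further round is possible, the following hold.
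\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $L(B)\subseteq U(B)$. Otherwise let $g$ name an element of the difference and add $\{g\}\sub B$. Then $U(\{g\})$ is empty, and we can add $\{g\}\sub\bot$.
\item If $L(B)\neq\emptyset$ then $B$ is active, since we can add some $\{g\}\sub B$. If $B$ is active then $U(B)\neq\emptyset$, since otherwise we can add $B\sub\bot$.
\item If $U(B)$ has exactly one element then $B$ is pinned, since we can add some $B\sub\{g\}$. A nominal $B$ with $L(B)\neq\emptyset$ is pinned, since we can add some $\{g\}\sub B$.
\item If $B\leq\{g\}$ with $g$ visible and $g^\I\in L(B')$, then $B\leq B'$, since we can add $\{g\}\sub B'$.
\item If $A\in\Sigma$ occurs in $\T$ and $U(B)\subseteq A^\I$, then $B\leq A$, since we can add $B\sub A$.
\item Let $\exists r.B_1\sub B'\in\T$ with $r\in\Sigma$. If some $d\in L(B_1)$ is an $r$-successor of every element of $U(B)$, then $B\leq B'$. Indeed, with $g^\I=d$ we can add $\{g\}\sub B_1$ and then $B\sub\exists r.\{g\}$.
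\end{enumerate}

The elements of $\I$ are sets. Each $A^\I$ is closed under non-empty subsets, and an $r$-edge $(X,Y)$ remains an edge if $X$ shrinks or $Y$ grows. Moreover, closing all values of $U$ under unions of non-empty families preserves (U1)--(U3). So they are already closed, and each non-empty $U(B)$ has a greatest element $\max U(B)$ under inclusion.

\smallskip\noindent\emph{The domain.} Let $\Delta^\J$ consist of $\Delta^\I$ and a new element $[B]$ for each active, unpinned $B$, where $[B]=[B']$ iff $B\leq B'\leq B$. For active $B$ define a witness $w(B)$. It is $[B]$ if $B$ is unpinned, and it is $g^\I$ if $B\leq\{g\}$ with $g$ visible. In the second case $U(B)=\{g^\I\}$ by (b), so $w(B)$ is well defined. Define labels $\lambda$ and a map $h\colon\Delta^\J\to\Delta^\I$ by
\begin{align*}
\lambda(d)&=\{B'\mid d\in L(B')\}, & h(d)&=d\quad\text{for }d\in\Delta^\I,\\
\lambda([B])&=\{B'\mid B\leq B'\}, & h([B])&=\max U(B).
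\end{align*}
Every label contains $\top$ and is upward closed under $\leq$. We have
\begin{align}
&\lambda(w(B))=\{B'\mid B\leq B'\}\ \text{ and }\ h(w(B))=\max U(B) &&\text{if $B$ is active};\label{eq:wit}\\
&B\text{ is active and }h(e)\in U(B) &&\text{if }B\in\lambda(e).\label{eq:lab}
\end{align}
For pinned $B$, the first equation in~\eqref{eq:wit} follows from (d) in one direction, and from $\{g\}\leq B$, (L1) and (L2) in the other. Statement~\eqref{eq:lab} follows from (a), (b) and (U2). It implies that no label contains $\bot$.

\smallskip\noindent\emph{Names.} For the names of $\T$, put $A^\J=\{e\mid A\in\lambda(e)\}$ and $a^\J=w(\{a\})$. For the names in $\Sigma$ or $\Sep$, put $A^\J=h^{-1}(A^\I)$ and $a^\J=a^\I$. The two definitions clearly agree on shared individual names. For a shared concept name, $A\in\lambda(e)$ implies $h(e)\in A^\I$ by~\eqref{eq:lab} and (U1). Conversely, let $h(e)\in A^\I$. If $e\in\Delta^\I$, apply (L1). If $e=[B]$, all members of $U(B)$ are subsets of $h(e)$, so $U(B)\subseteq A^\I$ and (e) applies.

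We claim that $B^\J=\{e\mid B\in\lambda(e)\}$ for all $B\in\BC_\T$. Only nominals need an argument. By~\eqref{eq:wit}, $\{a\}\in\lambda(a^\J)$. If $\{a\}\in\lambda(d)$ with $d\in\Delta^\I$, then $\{a\}$ is pinned by (c), and $d\in U(\{a\})=\{a^\J\}$ by (a). If $\{a\}\in\lambda([B])$, then $B\leq\{a\}\leq B$, so $\{a\}$ is unpinned and $[B]=a^\J$.

\smallskip\noindent\emph{Roles.} The relation $r^\J$ consists of
\begin{itemize}[itemsep=0pt]
\item \emph{inherited} edges $(e,d)$, where $r$ is in $\Sigma$ or occurs in $\Sep$, and $(h(e),d)\in r^\I$;
\item \emph{witness} edges $(e,w(B_2))$, where $B_0\in\lambda(e)$ and $B_0\sub\exists r.B_2\in\T$.
\end{itemize}
In the second case $B_0$ is active by~\eqref{eq:lab}, hence so is $B_2$.

\smallskip\noindent\emph{$\J$ satisfies $\T$.} Axioms without roles hold by (L2), (L3) and the definition of $\leq$. Axioms $B_1\sub\exists r.B_2$ hold by the witness edges. Consider $\exists r.B_1\sub B'\in\T$ and $(e,e')\in r^\J$ with $B_1\in\lambda(e')$. If the edge is a witness edge as above, then $B_2\leq B_1$ by~\eqref{eq:wit}. So $B_0\leq B'$ and $B'\in\lambda(e)$. If the edge is inherited, then $r\in\Sigma$ and $e'\in L(B_1)$. For $e\in\Delta^\I$, apply (L4). For $e=[B]$, every member of $U(B)$ is a subset of $h(e)$ and thus has an $r$-edge to $e'$, so (f) applies.

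\smallskip\noindent\emph{$\J$ satisfies $\Sep$.} As $\I\models\Sep$ by Lemma~\ref{lem:set}, it suffices to show that $C^\J=h^{-1}(C^\I)$ for every concept $C$ over the symbols of $\Sep$. We use induction on $C$; there are two non-trivial cases.

Let $C=\{c\}$. We must exclude $h([B])=c^\I$. The element $c^\I$ is a singleton set, so this equation would give $U(B)=\{c^\I\}$. Then $B$ would be pinned by (c).

Let $C=\exists r.D$. Every $r$-successor of $h(e)$ in $\I$ is an $r$-successor of $e$ in $\J$. So it suffices that $h$ maps $r$-edges to $r$-edges, which is clear for inherited edges. For a witness edge $(e,w(B_2))$ we have $r\in\Sigma$. By~\eqref{eq:lab} and (U3), $h(e)$ has an $r$-edge to some member of $U(B_2)$. Hence it has one to the superset $\max U(B_2)=h(w(B_2))$.
\end{proof}

\subsection{The Decision Procedure}

\begin{lemma}\label{lem:sep}
Given $\Sigma$ and TBoxes $\T_0,\dots,\T_n$ of total size $N$, the existence of a $\Sigma$-separator of $\T_0$ from $\T_1,\dots,\T_n$ can be decided in time $2^{N^{O(1)}}$.
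\end{lemma}

\begin{proof}
We may assume that the TBoxes are normal. If $\Sep$ is a separator, the full set model of a model of $\T_0\cup\Sep$ satisfies $\T_0$. Lemma~\ref{lem:short} applies to each $\T_i$, with disjoint sets of auxiliary names. Together with Lemma~\ref{lem:sound}, this shows that a separator exists iff all $\T_i$, $i\geq1$, have refutations of at most $2(|\BC_{\T_i}|+1)^2$ steps over one model of $\T_0$.

We enumerate the syntactically possible tuples of such sequences, each step being marked as lower or upper. Up to the choice of auxiliary names there are $2^{N^{O(1)}}$ tuples. We keep those in which every sequence ends in an inconsistent TBox. For each of them we must decide whether some model of $\T_0$ meets the conditions of all the steps. We express this in the hybrid $\mu$-calculus, writing $\tuple{r}$ for $\exists r$ and $[r]$ for its dual.

At each step, $\leq$ can be computed in polynomial time. By (L1)--(L4), the sets $L(B)$ are the least solution of a system of modal equations. The same is true of the complements $\overline U(B)$ of the sets $U(B)$. Namely, $\overline U(B)$ is the disjunction of $\neg B$ if $B$ is visible, of $\overline U(B')$ for $B\leq B'$, and of $[r]\overline U(B_2)$ for each axiom $B\sub\exists r.B_2$ with $r\in\Sigma$. Collect the equations of all steps into one system
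\[
Z_j=\phi_j(Z_1,\dots,Z_t),\qquad 1\leq j\leq t,
\]
with least solution $Z^*$. Let $\psi(Z_1,\dots,Z_t)$ be the conjunction of $C\to D$ for $C\sub D\in\T_0$, of $\{g\}\to L(B)$ for the lower steps, and of $\overline U(B)\vee E$ for the upper steps. The formulas $\phi_j$ and $\psi$ are positive in the variables and use no converse. We ask whether $\psi(Z^*)$ can hold everywhere in some interpretation.

To keep the formula short, we encode the system by a single fixed point. With fresh roles $k_1,\dots,k_t$, let
\[
\Phi=\mu Z.\bigwedge_j[k_j^-]\,\phi_j(\tuple{k_1}Z,\dots,\tuple{k_t}Z).
\]
In any structure, consider the set of elements all of whose $k_j$-predecessors lie in $Z^*_j$, for every $j$. This set is a prefixed point of the operator that defines $\Phi$. Hence $\tuple{k_j}\Phi\subseteq Z^*_j$.

With a fresh concept name $W$ and the universal program, we state that $W$ is non-empty, contains the named individuals, is closed under successors for the roles of $\Sigma$ and $\T_0$, and that its elements satisfy $\psi(\tuple{k_1}\Phi,\dots,\tuple{k_t}\Phi)$. This formula has polynomial size. If it has a model, then $\psi(Z^*)$ holds on $W$ by monotonicity. It still does after restricting the model to $W$, since $W$ is closed under successors.

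Conversely, let $\psi(Z^*)$ hold everywhere in $\I$. Put $W=\Delta^\I$, and give each $d\in W$ a new element $(d,j)$ as its only $k_j$-successor. On $W$, the sets $\tuple{k_j}\Phi$ now solve the system, so they contain $Z_j^*$ and the formula holds. The theorem of \citet{SV01} completes the proof.
\end{proof}

\begin{algorithm}[ht]
\caption{A solver for $\Sigma$-entailment\label{alg:main}}
\textbf{Input:} A signature $\Sigma$ and KBs $\K_1,\K_2$ without RIs, whose PBoxes mention $\ell$ and $m$ axioms.

\textbf{Output:} Yes if $\K_1$ $\Sigma$-entails $\K_2$, and No otherwise.
\begin{algorithmic}[1]
\STATE compute all scenarios by applying Lemma~\ref{lem:sep} to each $u\in\{0,1\}^\ell$ and $V\subseteq\{0,1\}^m$;
\FORALL{lists of at most $\ell+1$ scenarios}
\IF{there is $\pi$ solving~\eqref{eq:pi} such that no $\rho$ solves~\eqref{eq:rho}}
\RETURN No;
\ENDIF
\ENDFOR
\RETURN Yes;
\end{algorithmic}
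\end{algorithm}

\begin{theorem}\label{th:upper}
For \ELPP\ KBs and contexts without role inclusions, Algorithm~\ref{alg:main} decides $\Sigma$-entailment in time $2^{(N2^m)^{O(1)}}$, where $N$ is the input size and $m$ is the number of axioms mentioned in the PBox of $\K_2$. The problem is in \Exp\ if every constraint of $\K_2$ has the form $P(\alpha)=0$ or $P(\alpha)=1$.
\end{theorem}

\begin{proof}
Correctness is Lemma~\ref{lem:linear}. There are $2^{\ell+2^m}$ pairs $(u,V)$, and each gives a separation problem of size $N^{O(1)}2^m$. There are $2^{O((\ell+1)(\ell+2^m))}$ lists. For each list, the test is an $\exists\forall$-sentence over the reals of length $(N2^m)^{O(1)}$, to which the bound of \citet{Ren92} applies.

If $\K_2$ only assigns $0$ and $1$, then either it assigns both to one axiom, and can be replaced by $\tuple{\{\top\sub\bot\},\emptyset}$, or it prescribes a single column $v$, and can be replaced by $\tuple{\K_2[v],\emptyset}$. In both cases $m$ becomes $0$.
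\end{proof}

\section{Lower Bounds}
\label{sec:lower}

A context is not limited in size, so it can state exponentially many axioms. We construct a small KB which says that one of these axioms fails, or else a certain test succeeds. A context can contradict this KB only by enforcing all of the axioms.

\subsection{Choosing an Axiom That Fails}

We encode truth values by complementary events, as in the NP-hardness proof of \citet{Fin19}. Let $\phi$ be a propositional formula in conjunctive normal form. Take concept names $M,Y,Z$, and $X_x^0,X_x^1$ for each variable $x$, all outside $\Sigma$. Let $\D$ be an \EL\ TBox, which may use these names, and let $R$ be a further fresh name. For a clause $\kappa$, let $F_\kappa$ be the conjunction of those $X_x^b$ for which $x=b$ falsifies a literal of $\kappa$.

The KB $\K(\phi,\D)$ has a CBox consisting of $M\sqcap Y\sub Z$ and of $R\sqcap C\sub D$ for every $C\sub D\in\D$. Its PBox contains, for all $x$, $b$ and $\kappa$,
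\begin{gather*}
P(\top\sub R)=P(\top\sub M)=P(Y\sub Z)=P(\top\sub X_x^b)=1/2,\\
P(\top\sub X_x^0\sqcap X_x^1)=P(\top\sub R\sqcap F_\kappa)=0 .
\end{gather*}
Call a model of $\D$ \emph{clean} if two conditions hold. First, for some assignment $\nu$ satisfying $\phi$, each $X_x^{\nu(x)}$ is full and each $X_x^{1-\nu(x)}$ is empty. Second, $M$ is full if $Y\sub Z$ holds and is empty otherwise.

\begin{lemma}\label{lem:gadget}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every model of $\K(\phi,\D)$ has a world that satisfies $\D$, in which all $X_x^{\nu(x)}$ are full for some $\nu$ satisfying $\phi$, and in which $M$ is full if $Y\sub Z$ holds.
\item Suppose that every interpretation can be made a clean model of $\D$ by changing only symbols of $\K(\phi,\D)$ outside $\Sigma$. Then $\K(\phi,\D)$ is $\Sigma$-safe, even for contexts with role inclusions.
\end{enumerate}
\end{lemma}

\begin{proof}
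(i) The events $\top\sub X_x^0$ and $\top\sub X_x^1$ are disjoint and have probability $1/2$, so each world determines an assignment $\nu$. The event $\top\sub M$ is contained in the event $Y\sub Z$ and has the same probability, so the two coincide. Any world with $\top\sub R$ is now as required.

(ii) Split each world of a model of the context into two copies of equal probability. Make the first a clean model of $\D$ with $R$ full. Obtain the second from the first by complementing $M$ and every $X_x^b$, making $R$ and $Z$ empty, and letting $Y$ be the complement of the new $M$. Both copies satisfy the CBox. Each axiom of probability $1/2$ holds in exactly one of them, and each axiom of probability $0$ holds in neither. No symbol of the context has changed.
\end{proof}

\subsection{Hardness without Role Inclusions}

\begin{lemma}\label{lem:hard}
$\Sigma$-safety is \TExp-hard for \EL\ KBs all of whose constraints have the form $P(\alpha)=0$ or $P(\alpha)=1/2$.
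\end{lemma}

\begin{proof}
We use an automaton that recognizes faulty computations, as is customary for universality problems of tree automata; compare \citet{Sei90}. Here the automaton is exponentially large, and the context will have to supply it.

\smallskip\noindent\emph{Computations.} Fix an alternating Turing machine with a \TExp-hard language that works in space $2^p$, with $p$ polynomial in the input length~\citep{CKS81}. We may assume that accepting configurations have no successor, and that every other configuration is existential or universal and has successors numbered $0$ and $1$; rejecting configurations loop. An input is accepted iff it has a finite accepting computation tree.

Fix an input. Write configurations as words of length $2^p$, with the state attached to the scanned symbol. Let $\Theta$ consist of the letters of these words and four move letters $\mathtt e_0,\mathtt e_1,\mathtt a_0,\mathtt a_1$. A word over $\Theta$ is \emph{valid} if it has the form $c_0m_1c_1\cdots m_kc_k$, where $c_0$ is the initial configuration, $c_k$ is accepting, and for each $i\geq1$ there is $b$ such that $c_i$ is successor $b$ of $c_{i-1}$, with $m_i=\mathtt e_b$ if $c_{i-1}$ is existential and $m_i=\mathtt a_b$ if it is universal.

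A word is invalid iff it has one of the following faults:
\begin{itemize}[itemsep=0pt]
\item it does not consist of blocks of length $2^p$ separated by move letters;
\item its first block is not the initial configuration;
\item a move letter, or the end of the word, does not fit the state in the preceding block;
\item a letter differs from the one dictated by the preceding move letter and by the at most three corresponding letters of the preceding block.
\end{itemize}
A fault can be guessed and verified in one pass with $O(p)$ bits of memory. So there is a nondeterministic automaton over $\Theta\cup\{\#\}$ with state set $\{0,1\}^n$, $n$ polynomial, and with states $q_0,f$, such that for $w\in\Theta^*$ the word $w\#$ leads from $q_0$ to $f$ iff $w$ is invalid. Its transitions $(q,\sigma,q')$ are recognizable in polynomial time. By the usual translation of circuits into clauses, we compute in polynomial time a formula $\phi$ with variables $x_i$, $x_i'$ ($1\leq i\leq n$), $z_\sigma$ ($\sigma\in\Theta\cup\{\#\}$) and auxiliary variables, whose satisfying assignments encode exactly the transitions. In such an assignment, $x$ spells $q$, $x'$ spells $q'$, and $z_\sigma$ is the only true $z$-variable. The empty word is invalid, so $\phi$ is satisfiable.

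\smallskip\noindent\emph{Concepts.} Let $\Sigma$ consist of the letters in $\Theta\cup\{\#\}$ as role names, a role name $s$, and concept names $B_i^0,B_i^1$ for $1\leq i\leq n$. For a state $q$ and a transition $t=(q,\sigma,q')$, put
\[
\St_q=\exists s.\bigl(B_1^{q(1)}\sqcap\dots\sqcap B_n^{q(n)}\bigr),\qquad
\gamma_t=(\exists\sigma.\St_{q'}\sub\St_q).
\]
Let $\Theta'=\Theta\setminus\{\mathtt a_0,\mathtt a_1\}$. \emph{Tree concepts} are generated by
\[
D::=\exists\#.\St_f\ \mid\ \exists\sigma.D\ \ (\sigma\in\Theta')\ \mid\ \exists\mathtt a_0.D\sqcap\exists\mathtt a_1.D .
\]
The \emph{branches} of a tree concept are the words over $\Theta$ that lead from its root to an occurrence of $\exists\#.\St_f$. A tree concept with only valid branches is precisely a finite accepting computation tree. Let $\D$ consist of the following axioms, for all $i$, $b$, $\sigma\in\Theta\cup\{\#\}$ and $\sigma'\in\Theta'$:
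\begin{gather}
X^1_{z_\sigma}\sqcap Y\sub\exists\sigma.\exists s.Y',\qquad X^b_{x'_i}\sqcap Y'\sub B_i^b,\label{eq:left}\\
X^b_{x_i}\sqcap B_i^b\sub Z_i,\qquad \exists s.(Z_1\sqcap\dots\sqcap Z_n)\sub Z,\label{eq:right}\\
\exists\#.\St_f\sub G,\qquad \exists\sigma'.G\sub G,\qquad
\exists\mathtt a_0.G\sqcap\exists\mathtt a_1.G\sub G,\qquad M\sqcap G\sub\St_{q_0}.\label{eq:test}
\end{gather}
We show that $\K(\phi,\D)$ is $\Sigma$-safe iff the input is not accepted. This suffices, because \TExp\ is closed under complement.

\smallskip\noindent\emph{The input is not accepted.} We apply Lemma~\ref{lem:gadget}(ii) to an arbitrary $\I$. Suppose first that some $\gamma_t$, $t=(q,\sigma,q')$, fails at an element $d$. Interpret the names $X_x^b$ by an assignment encoding $t$. Interpret $Y$ as $\{d\}$, $Y'$ as the intersection of the $B_i^{q'(i)}$, $Z_i$ as $B_i^{q(i)}$ and $Z$ as $\St_q$. Make $M$ empty and $G$ full. This is a clean model of $\D$, in which $Y\sub Z$ fails.

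Suppose now that all $\gamma_t$ hold in $\I$. Every tree concept $D$ has an invalid branch $w$. Following a run on $w\#$ backwards from $f$ gives $\I\models D\sub\St_{q_0}$. Interpret $G$ as the union of all these $D^\I$, and the names $X_x^b$ by any satisfying assignment. Make $Y,Y'$ empty and $M,Z,Z_i$ full. This is again a clean model.

\smallskip\noindent\emph{The input is accepted.} Let $D$ be a tree concept with only valid branches. Consider the context with empty CBox and the constraints
\[
P(\gamma_t)=1\ \text{ for all transitions }t,\qquad P(D\sub\St_{q_0})=0 .
\]
To satisfy it, take the tree described by $D$, with the targets of the $\#$-edges as leaves. For each state $q$ add an element $e_q$ without successors, which lies in $B_i^b$ iff $q(i)=b$. Give a tree node an $s$-edge to $e_q$ iff some path from that node to a leaf carries a run from $q$ to $f$. In particular, each leaf has an $s$-edge to $e_f$. Then all $\gamma_t$ hold and the root satisfies $D$. The root does not satisfy $\St_{q_0}$, since all branches are valid.

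Suppose that the context had a model in common with $\K(\phi,\D)$. Take the world given by Lemma~\ref{lem:gadget}(i), and let $t=(q,\sigma,q')$ be the transition encoded by its assignment. There $Y\sub\exists\sigma.\St_{q'}$ holds by~\eqref{eq:left}, $\gamma_t$ holds by the context, and $\St_q\sub Z$ holds by~\eqref{eq:right}. So $Y\sub Z$ holds and $M$ is full. Now~\eqref{eq:test} gives $D\sub G\sub\St_{q_0}$, which the context forbids. Hence $\K(\phi,\D)$ is not safe.
\end{proof}

\begin{theorem}\label{th:complete}
For probabilistic \ELPP\ knowledge bases and contexts without role inclusions, $\Sigma$-entailment, $\Sigma$-inseparability and $\Sigma$-safety are \TExp-complete.
\end{theorem}

\begin{proof}
Theorem~\ref{th:upper} gives membership. Every KB $\Sigma$-entails the empty one, so safety is a special case of both other problems, and Lemma~\ref{lem:hard} gives hardness.
\end{proof}

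The context used in Lemma~\ref{lem:hard} is just an \EL\ PBox over $\Sigma$. The lower bound therefore holds for every class of \ELPP\ contexts that includes such PBoxes.

\subsection{Undecidability with Role Inclusions}
\label{sec:ri}

Part (i) below is the standard reading of role inclusions as a grammar and needs no uncertainty. Part (ii) uses the fact that a probabilistic KB can say that one of several role inclusions fails, without containing any.

\begin{theorem}\label{th:undec}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If KBs may contain role inclusions, $\Sigma$-entailment and $\Sigma$-inseparability are undecidable, whether or not contexts may contain them.
\item If contexts may contain role inclusions, $\Sigma$-safety is undecidable already for \EL\ KBs that only assign the probabilities $0$ and $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is undecidable whether a grammar in Chomsky normal form with terminals $\Theta$ generates all of $\Theta^+$~\citep{HU79}. Let $N_0$ be the start symbol. Let $\Sigma$ consist of a concept name $A$ and all grammar symbols, used as role names. Let $\mathcal{R}$ contain $y_1\circ\dots\circ y_k\sub N$ for each production $N\to y_1\cdots y_k$. Let $\mathcal{G}$ contain $\exists\sigma.A\sub G$ and $\exists\sigma.G\sub G$ for $\sigma\in\Theta$. We write $\exists w$ for the sequence of restrictions along a word $w$, and note two facts.

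If the grammar generates $\Theta^+$, then every model of $\mathcal{R}$ satisfies $\mathcal{G}$ and $G\sub\exists N_0.A$ once $G$ is interpreted as the union of the concepts $\exists w.A$, $w\in\Theta^+$.

If $w\in\Theta^+$ is not generated, then $\alpha_w=(\exists w.A\sub\exists N_0.A)$ fails in some model of $\mathcal{R}$. Take the positions $0,\dots,|w|$, let $A$ hold at $|w|$ only, and put $(i,j)$ into the role $y$ iff $y$ derives the factor of $w$ between $i$ and $j$. On the other hand, $\mathcal{G}$ and $G\sub\exists N_0.A$ entail $\alpha_w$.

(i) By these facts, $\tuple{\mathcal{R},\emptyset}$ $\Sigma$-entails its extension by $\mathcal{G}$ and $G\sub\exists N_0.A$ iff the grammar generates $\Theta^+$. In the negative case, the context is $P(\alpha_w)=0$. The reverse entailment always holds.

(ii) Let $\phi$ be the disjunction of variables $x_t$, one for each production $t$. Let $\D$ consist of $\mathcal{G}$, the axiom $M\sqcap G\sub\exists N_0.A$ and, for each $t=(N\to y_1\cdots y_k)$,
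\[
X^1_{x_t}\sqcap Y\sub\exists y_1\cdots\exists y_k.Y',\qquad X^1_{x_t}\sqcap\exists N.Y'\sub Z .
\]
Suppose that the grammar generates $\Theta^+$, and take any interpretation. If the RI of some $t$ fails at a pair $(d,e)$, let only $x_t$ be true. Interpret $Y$ as $\{d\}$, $Y'$ as $\{e\}$ and $Z$ as $\exists N.Y'$, and make $M$ empty and $G$ full. If $\mathcal{R}$ holds, take any satisfying assignment, make $Y,Y'$ empty and $M,Z$ full, and interpret $G$ as above. Either way we obtain a clean model, so $\K(\phi,\D)$ is safe by Lemma~\ref{lem:gadget}(ii).

If $w$ is not generated, the context $\tuple{\mathcal{R},\{P(\alpha_w)=0\}}$ is satisfiable. In a common model with $\K(\phi,\D)$, the world of Lemma~\ref{lem:gadget}(i) would satisfy $Y\sub Z$ because of $\mathcal{R}$. Then $M$ would be full and $\alpha_w$ would hold, a contradiction. So $\K(\phi,\D)$ is not safe.
\end{proof}

\section{Conclusions and Further Work}
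\label{sec:conc}

Probabilities over axioms keep satisfiability in NP, but they add an exponential to the cost of deciding whether one knowledge base can replace another. Without role inclusions this problem is \TExp-complete, and the second exponential of our algorithm depends only on the number of axioms mentioned in the PBoxes. With role inclusions, in knowledge bases or in contexts, it is undecidable.

Our upper bound uses contexts that have nominals and symbols of their own. We leave open whether one can decide that two knowledge bases without role inclusions entail the same linear constraints over $\Sigma$. We also leave open the cases of role hierarchies and regular role inclusions, which Theorem~\ref{th:undec} does not cover.

\end{document}
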